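# Remote Agents and the Condition Number: Near-Tight Communication Bounds for Decentralized Nonconvex Strongly-Concave Minimax Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds a *given* network of $M$ agents needs to find an $\epsilon$-stationary point of a high-dimensional stochastic minimax problem. Each local function is $L$-smooth and $\mu$-strongly concave, with $\kappa=L/\mu$ and initial gap $\Delta$. The oracles are unbiased and mean-squared smooth, with variance at most $\sigma^2$.

For every strongly connected graph and all small $\epsilon$, we prove a lower bound of $\Omega(\Lambda_\kappa L\Delta\epsilon^{-2})$ rounds, where $\Lambda_\kappa$ is an explicit function of the graph and $\kappa$. The bound covers all randomized algorithms with unrestricted messages and any dimension-independent oracle budget. A method that knows the graph and sends two vectors per agent per round matches it within a factor $O(\log M)$. Its oracle complexity per agent has leading term $O(\kappa^{3/2}\sigma L\Delta/(M\epsilon^{3}))$.

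The effects of the graph and of $\kappa$ do not separate. There are trees on which minimization takes $O(L\Delta\epsilon^{-2})$ rounds, while the minimax problem takes $\Theta(\kappa L\Delta\epsilon^{-2})$ rounds over an arbitrarily long range of $\kappa$. Every exponent of $\kappa$ in $[1/2,1]$ occurs in this way.

## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a network of $M$ agents whose common task is

$$\min_{\mathbf x\in\mathbb R^d}\max_{\mathbf y\in\mathbb R^m} f(\mathbf x,\mathbf y)\triangleq\frac1M\sum_{i=1}^M f_i(\mathbf x,\mathbf y).\tag{1}$$

Each $f_i$ is smooth and strongly concave in $\mathbf y$, and only agent $i$ can sample its gradient. The goal is a point with $\mathbf E\|\nabla\Phi(\mathbf x)\|\le\epsilon$, where $\Phi=\max_{\mathbf y}f(\cdot,\mathbf y)$. We write $K\triangleq L\Delta/\epsilon^2$.

Zhang, Mancino-Ball, Aybat and Xu (2024) solve (1) on any network with a doubly stochastic mixing matrix of spectral gap $1-\rho$. Their method, DGDA-VR, uses $O(\epsilon^{-3})$ oracle calls and $O(\kappa^2\max\{\kappa,(1-\rho)^{-2}\}K)$ rounds. They deduce optimality in $\epsilon$ from the fact that minimax problems are at least as hard as minimization. They also ask whether the extra factor of $\kappa$ that decentralization introduces into their step size can be reduced.

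We ask the corresponding question for all algorithms: *on a given network, how much more communication does (1) need than minimization?* The centralized theory suggests a factor of $\sqrt\kappa$. We show that the factor depends on the network and ranges from $\sqrt\kappa$ to $\kappa$.

The reason is that the dual variable amplifies small groups of agents. In minimization, a remote group containing a fraction $p$ of the agents can force about $pK$ exchanges with the rest. In (1), it can force about $\psi(\kappa p)K$ exchanges, where

$$\psi(s)\triangleq\min\{s,\sqrt s\}.$$

For $p\le1/\kappa$, this is a factor $\kappa$ more.

**Contributions.** The following hold under Assumptions 1–4 below, for small $\epsilon$.

1. Every randomized algorithm with a dimension-independent oracle budget needs $\Omega(\Lambda_\kappa K)$ rounds, even with exact gradients (Theorem 1). Here $\Lambda_\kappa$ is the largest value of $\operatorname{dist}(A,B)\,\psi(\kappa p)$ over sets $A,B$ that each contain at least a fraction $p$ of the agents.
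2. A method that knows the graph uses $O(\Lambda_\kappa K\log M)$ rounds. It keeps the bandwidth and the $O(\epsilon^{-3})$ oracle complexity of DGDA-VR, and its leading oracle term is independent of the topology (Theorems 2 and 3).
3. The bounds match up to constants on rings and on trees that realize every exponent of $\kappa$ in $[1/2,1]$ over any prescribed bounded range of $\kappa$ (Section 5).

**Notation and definitions.** Norms of vectors are Euclidean, and $s_+=\max\{s,0\}$. An edge $(i,j)$ lets $i$ send to $j$. We write $\operatorname{dist}(i,j)$ for the directed distance, $\operatorname{dist}(A,B)$ for its minimum over $A\times B$, and $D$ for the diameter. The symbol $\mathsf P$ denotes a quantity bounded by a fixed polynomial in $\kappa M$, which may change from line to line.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the method and the main results, and Section 5 evaluates them on examples. The appendices prove the three theorems.

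## 2 Related Work

| Result | Networks | Oracle calls per agent | Rounds |
|---|---|---|---|
| DGDA-VR (Zhang et al. 2024) | doubly stochastic mixing | $O(\kappa^3\max\{\kappa,(1-\rho)^{-2}\}\sigma K/\epsilon)$ | $O(\kappa^2\max\{\kappa,(1-\rho)^{-2}\}K)$ |
| DREAM (Chen, Ye and Luo 2024) | undirected | $O(\kappa^3\sigma K/(M\epsilon))$ on average | $O(\kappa^2K\log M/\sqrt{1-\rho})$ |
| Sun and Hong (2019), minimization | a worst-case graph | – | $\Omega(K/\sqrt{1-\rho})$ |
| **Theorem 1** | every graph | any dimension-independent budget | $\Omega(\Lambda_\kappa K)$ |
| **Theorems 2 and 3** | every graph | $O(\kappa^{3/2}\sigma K/(M\epsilon))$ | $O(\Lambda_\kappa K\log M)$ |

*Table 1: Leading terms as $\epsilon\to0$. For earlier methods, initialization terms are absorbed into $\Delta$.*

**Decentralized optimization.** Round lower bounds usually split a chain of coordinates between distant agents (Arjevani and Shamir 2015; Scaman et al. 2017), and ours does too. The bounds of Sun and Hong (2019) and Yuan et al. (2022) concern specially chosen graphs. When only the *average* function is assumed smooth, the diameter governs the complexity on every graph (Scaman et al. 2017; Tyurin and Richtárik 2024). Here each $f_i$ must be smooth, so the size of a remote group matters as well as its distance. Optimality on every graph is called universal optimality in distributed computing (Haeupler, Wajc and Zuzic 2021).

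**Minimax optimization.** The centralized lower bound $\Omega(\sqrt\kappa K)$ is due to Li et al. (2021) and S. Zhang et al. (2021). Wu et al. (2026) extend it to randomized algorithms. Single-agent stochastic lower bounds are studied by Zhang, Wu and Yang (2026) and Song and Xu (2026).

Our hard instance takes three ideas from this literature:
- dual chains inserted between primal coordinates, from Li et al. (2021) and S. Zhang et al. (2021);
- a primal chain in the style of Carmon et al. (2021);
- flat regions combined with random rotations, from Woodworth and Srebro (2016).

What is new is how the strength and length of the dual chains depend on the groups that hold them. This produces the two regimes of $\psi$.

**Comparison with multi-timescale methods.** The closest algorithm is that of Zhang and Jaillet (2025). It treats convex problems with dual blocks updated at different periods, using lagged proximal terms. Its rates depend on the mean or mean square of the periods. Our problem is nonconvex, and our rate interpolates between these two moments at a threshold set by $\kappa$.

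Our method also uses Peaceman–Rachford splitting (Lions and Mercier 1979), the wave-variable treatment of delays (Niemeyer and Slotine 1991), and a moving proximal center (J. Zhang et al. 2020). It relays sums along trees (Vogels et al. 2021) and nests SPIDER estimators (Fang et al. 2018; Zhou, Xu and Gu 2018).

## 3 Preliminaries

Let $\mathbf y^*(\mathbf x)=\arg\max_{\mathbf y}f(\mathbf x,\mathbf y)$.

**Assumption 1.** Every $f_i$ is $L$-smooth, and every $f_i(\mathbf x,\cdot)$ is $\mu$-strongly concave.

**Assumption 2.** $\Phi(\mathbf 0)-\inf\Phi\le\Delta$ and $\mu\|\mathbf y^*(\mathbf 0)\|^2\le\Delta$.

**Assumption 3.** Each oracle $\tilde\nabla f_i(\cdot;\xi)$ is unbiased with variance at most $\sigma^2$, and
$$\mathbf E\|\tilde\nabla f_i(\mathbf z;\xi)-\tilde\nabla f_i(\mathbf z';\xi)\|^2\le L^2\|\mathbf z-\mathbf z'\|^2 .$$
Samples are independent, and each may be evaluated at two points.

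**Assumption 4.** $\mathcal G$ is strongly connected and $M\ge2$.

Under Assumption 1, the map $\mathbf y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(\mathbf x)=\nabla_xf(\mathbf x,\mathbf y^*(\mathbf x))$, and $\Phi$ is $(1+\kappa)L$-smooth (see Zhang et al. 2024, Lemma 1).

**Definition 1.** A *$T$-round algorithm* knows $\mathcal G$ and all parameters, and has a shared random seed. At each time $t=0,\dots,T$, every agent makes adaptive oracle calls at arbitrary points. It then sends arbitrary messages to its out-neighbors, which arrive at time $t+1$. Each agent makes at most $Q$ calls in total, where $Q$ is finite and does not depend on $d$ or $m$.

At time $T$ agent $i$ outputs $\mathbf x_i$. The algorithm *succeeds* if $\mathbf E\|\nabla\Phi(\frac1M\sum_i\mathbf x_i)\|\le\epsilon$. We write $T_\epsilon$ for the least $T$ such that some algorithm succeeds on all instances satisfying Assumptions 1–3, in all dimensions.

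**Definition 2.** Over nonempty sets $A,B\subseteq\mathcal V$, let
$$\Lambda_\kappa\triangleq\max_{A,B}\ \operatorname{dist}(A,B)\;\psi\!\Big(\frac{\kappa\min\{|A|,|B|\}}{M}\Big).$$
For a root $o\in\mathcal V$, let $\tau_i=\max\{1,\operatorname{dist}(o,i)+\operatorname{dist}(i,o)\}$. With $\chi(s)\triangleq\min\{s,s^2\}$, let
$$\Gamma_\kappa\triangleq\min_{o}\ \min\Big\{\Gamma>0:\ \frac\kappa M\sum_{i}\chi(\tau_i/\Gamma)\le1\Big\}.$$

Note that $\sqrt\kappa\le\Gamma_\kappa\le2\sqrt\kappa D$.

## 4 The DPR-VR Method

We call the method Delayed Peaceman–Rachford with Variance Reduction. Dividing the functions by $L$, we may assume $L=1$. We use the scaled variable $\mathbf z=(\mathbf x,\mathbf y/\sqrt\kappa)$ and the operators

$$F_i(\mathbf z)\triangleq\big(\nabla_xf_i(\mathbf x,\mathbf y)+2\mathbf x,\ -\sqrt\kappa\,\nabla_yf_i(\mathbf x,\mathbf y)\big),\qquad F\triangleq\frac1M\sum_iF_i .$$

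Substituting the oracle for the gradient gives $\tilde F_i(\mathbf z;\xi)$.

Fix an optimal root in the definition of $\Gamma_\kappa$, and put $\ell=8\kappa$ and $H=64\Gamma_\kappa$. Agent $i$ is *near* if $\tau_i\le H$, and *far* otherwise. Near agents get the penalty $\gamma_i=1+\ell\tau_i/H$, and far agents get $\gamma_i=0$.

The subroutine $\mathrm{SYNC}(\mathbf w)$ repeats the following step. The root broadcasts $\mathbf z$, collects the average $\bar{\mathbf v}$ of the agents' minibatch estimates of $F_i(\mathbf z)$, and sets $\mathbf z\leftarrow\mathbf z-(\bar{\mathbf v}-(2\mathbf w,\mathbf 0))/\ell$. One step takes at most $2D$ rounds.

> **Algorithm 1 (DPR-VR).** Parameters $\theta,T,h,q,S_1,S_2,b,J$ are set in Appendix D.
>
> 1. Run $\mathrm{SYNC}(\mathbf 0)$ from the origin and broadcast the result $\mathbf z^0$. Set $\mathbf w^t=\mathbf 0$ for $t\le1$. Set $\mathbf z^t=\mathbf z^0$ and $\mathbf g_i^t=\mathbf v_{i,0}$ for $t\le0$, where $\mathbf v_{i,0}$ is defined in step 2.
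> 2. Block $k\ge0$ consists of iterations $kh<t\le(k+1)h$ and has the anchor $\mathbf a_k=\mathbf z^{(k-1)h}$.
>    - If $q$ divides $k$, then $\mathbf v_{i,k}$ is the mean of $\tilde F_i(\mathbf a_k;\xi)$ over $S_1$ samples.
>    - Otherwise, $\mathbf v_{i,k}$ is $\mathbf v_{i,k-1}$ plus the mean of $\tilde F_i(\mathbf a_k;\xi)-\tilde F_i(\mathbf a_{k-1};\xi)$ over $S_2$ samples.
>    - Within the block, $G_i(\mathbf u)$ denotes $\mathbf v_{i,k}$ plus the mean of $\tilde F_i(\mathbf u;\xi)-\tilde F_i(\mathbf a_k;\xi)$ over $b$ fresh samples.
> 3. For $t=1,\dots,T$:
>    - A far agent sets $\mathbf u_i^t=\mathbf z^{t-\tau_i}$ and $\mathbf g_i^t=G_i(\mathbf u_i^t)$.
>    - A near agent forms $\mathbf p=\mathbf g_i^{t-\tau_i}+\gamma_i\mathbf z^{t-\tau_i}$. From $\mathbf u=\mathbf a_k$, it takes $J$ steps $\mathbf u\leftarrow\mathbf u-(G_i(\mathbf u)+\gamma_i\mathbf u-\mathbf p)/(3\ell)$. It sets $\mathbf u_i^t=\mathbf u$ and $\mathbf g_i^t=\mathbf p-\gamma_i\mathbf u$.
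>    - The root solves $\frac1M\sum_i[\mathbf g_i^t+\gamma_i(\mathbf z^t-\mathbf u_i^t)]=(2\mathbf w^t,\mathbf 0)$ for $\mathbf z^t$. It sets $\mathbf w^{t+1}=\mathbf w^t+\theta(\mathbf x^t-\mathbf w^t)$.
> 4. Draw $t$ uniformly from $\{1,\dots,T\}$. Run $\mathrm{SYNC}(\mathbf w^t)$ from $\mathbf z^t$ and broadcast the result.

Each iteration of step 3 takes one round. The iterates travel down a shortest-path tree. Partial sums of $\mathbf g_i^t-\gamma_i\mathbf u_i^t$ travel up a shortest-path tree towards the root.

Agent $i$ adds its term for iteration $t$ exactly $\operatorname{dist}(i,o)$ rounds before the root needs it. At that moment it has received $\mathbf z^s$ for all $s\le t-\tau_i$. This includes the anchor, because we will take $h\ge\max_i\tau_i$. So step 3 takes $T+O(D)$ rounds, and each agent sends at most two vectors of size $d+m$ per round.

### 4.1 Main Results

**Theorem 1 (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal G$ satisfy Assumption 4, and let $\kappa\ge1$ and $K\ge2^{18}M$. Every $T$-round algorithm with $T<c\Lambda_\kappa K$ fails on some instance satisfying Assumptions 1–3.*

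*The instance has exact gradients and $\mathbf y^*(\mathbf 0)=\mathbf 0$, and the oracle may also return function values. Its dimension depends on the budget $Q$.*

**Theorem 2 (upper bound).** *Suppose Assumptions 1–4 hold and $K\ge1$. Then all agents running DPR-VR output the same pair $(\mathbf x,\mathbf y)$, and*
$$\mathbf E\|\nabla\Phi(\mathbf x)\|\le\epsilon,\qquad \mathbf E\|\mathbf y-\mathbf y^*(\mathbf x)\|^2\le\epsilon^2/L^2 .$$
*The number of rounds is $O(\Gamma_\kappa K+\kappa D\log(\kappa MK))$. The number of oracle calls per agent is*
$$O\Big(\frac{\kappa^{3/2}\sigma L\Delta}{M\epsilon^3}\Big)+\mathsf P\cdot\Big(K+\frac{\sigma^2}{\epsilon^2}\log 2K\Big).$$

**Theorem 3.** *Under Assumption 4, $\Gamma_\kappa=O(\Lambda_\kappa\log M)$. Consequently, if $K\ge2^{18}\sqrt\kappa M\log_2(\kappa M)$, then*
$$\Omega(\Lambda_\kappa K)\le T_\epsilon\le O(\Gamma_\kappa K)\le O(\Lambda_\kappa K\log M).\tag{2}$$

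**Remark 1.** Minimizing $\frac1M\sum_i\phi_i(\mathbf x)$ is an instance with $\kappa=1$: take $f_i=\phi_i(\mathbf x)-\frac L2y^2$. Our hard instance for $\kappa=1$ has this form. For $p\le1$ we have $\sqrt\kappa\,p\le\psi(\kappa p)\le\kappa p$, so
$$\sqrt\kappa\,\Lambda_1\le\Lambda_\kappa\le\kappa\Lambda_1 .$$
Up to factors of $\log M$, the dual variable therefore multiplies the communication cost by at least $\sqrt\kappa$ and at most $\kappa$. Section 5 shows that both ends are attained.

**Remark 2.** Arjevani et al. (2023) prove that minimization under Assumption 3 needs $\Omega(\sigma L\Delta/\epsilon^3)$ calls in total. So for fixed $\kappa$, the leading oracle term of Theorem 2 is optimal in $\epsilon,\sigma,L,\Delta$ and $M$. We do not prove that its power of $\kappa$ is optimal.

## 5 Example Networks

In this section $K$ satisfies the condition of Theorem 3.

**Rings.** For $M\ge4$, two opposite arcs of $\lfloor M/4\rfloor$ agents give $\Lambda_\kappa=\Omega(\sqrt\kappa M)$. Also $\Gamma_\kappa\le2\sqrt\kappa D$. Hence $T_\epsilon=\Theta(\sqrt\kappa MK)$. Rings are the main test network of Zhang et al. (2024), and on them this equals $\Theta(\sqrt\kappa K/\sqrt{1-\rho})$ for the equal-weight mixing matrix.

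**Corollary 1 (linear growth in $\kappa$).** *Attach $n^2$ leaves and a path of $n$ further vertices to a central vertex. On this tree, for all $\kappa\ge1$,*
$$T_\epsilon=\Theta\big(\min\{\kappa,\sqrt{\kappa n}\}\,K\big).$$

*Proof.* Let $A$ be the $n^2$ leaves and $B$ the outer $\lceil n/2\rceil$ vertices of the path. Since $M\le3n^2$,
$$\Lambda_\kappa\ge\tfrac n2\,\psi\big(\tfrac{\kappa}{6n}\big)\ge\tfrac1{12}\min\{\kappa,\sqrt{\kappa n}\}.$$
For the upper bound, root the tree at the center and take $\Gamma=4\min\{\kappa,\sqrt{\kappa n}\}$. Then
$$\frac\kappa M\sum_i\chi(\tau_i/\Gamma)\le\frac{4\kappa}{\Gamma^2}+\frac\kappa n\chi\Big(\frac{2n}\Gamma\Big)\le\frac14+\frac12 .$$
Now apply (2). ∎

On this tree minimization takes $O(K)$ rounds, while (1) takes $\Theta(\kappa K)$ rounds for every $\kappa\le n$. On rings the ratio is $\Theta(\sqrt\kappa)$. So no formula of the form $a(\kappa)\,b(\mathcal G)\,K$ gives $T_\epsilon$ up to constants, whatever graph parameter $b$ is used.

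**Corollary 2 (every exponent).** *For every $a\in[1/2,1]$ and $\bar\kappa\ge1$, there is a tree on which $T_\epsilon=\Theta(\kappa^aK)$ for all $1\le\kappa\le\bar\kappa$. The constants depend only on $a$.*

*Proof.* Corollary 1 with $n=1$ or $n\ge\bar\kappa$ gives the endpoints. For $1/2<a<1$, choose integers $j\ge\log_2(2\bar\kappa)$ and $M_0\ge2^{j(1+1/a)}$. Take a path $v_0,\dots,v_{2^j}$, and attach $\lceil M_02^{-l/a}\rceil$ leaves to $v_{2^l}$ for $l=0,\dots,j$. Then $M=\Theta(M_0)$.

Root the tree at $v_0$, and count the path vertices together with level $j$. Level $l$ then has at most $4M_02^{-l/a}$ agents, each with $\tau_i\le2^{l+2}$. Since $1<1/a<2$,
$$\frac\kappa M\sum_i\chi(\tau_i/\Gamma)\le4\kappa\sum_{l\ge0}2^{-l/a}\chi(2^{l+2}/\Gamma)=O(\kappa\Gamma^{-1/a}).$$
Thus $\Gamma_\kappa=O(\kappa^a)$.

For the lower bound, use the leaves of level $0$ and those of level $l=\max\{1,\lceil a\log_2\kappa\rceil\}$. They are at distance at least $\kappa^a$, and each set has $\Omega(M/\kappa)$ agents. So $\Lambda_\kappa=\Omega(\kappa^a)$. ∎

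## 6 Conclusion

For small $\epsilon$ and unbounded dimension, we determined the communication complexity of (1) on every strongly connected network within a factor $O(\log M)$. The upper bound is attained together with $O(\epsilon^{-3})$ oracle calls. The dependence on $\kappa$ is a property of the network, and a small remote group of agents can make it linear.

The logarithmic gap remains open. It cannot be closed by comparing $\Lambda_\kappa$ and $\Gamma_\kappa$ more carefully, since on bounded-degree expanders they differ by $\Theta(\log M)$. It is also open whether these rates can be reached without knowing the graph.

---

## Appendix A. Overview of the Proof

Appendix B proves Theorem 1. Two groups of relative size $p$ hold alternate links of short dual chains. After maximization, each chain of $n$ links acts as a primal link of strength $\beta$, where $n\beta=\Omega(\psi(\kappa p))$. The initial gap pays for $\Omega(\beta K)$ such chains, and every second link requires a trip from one group to the other.

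Appendices C and D prove Theorem 2. The main step is Lemma 5, an energy inequality showing that the delayed iterates track a moving proximal point with a lag of $O(\Gamma_\kappa)$ iterations. Appendix E proves Theorem 3. Symbols introduced in Appendices B and E are local to them.

## Appendix B. Analysis of the Lower Bound

Fix sets $A,B$ attaining $\Lambda_\kappa$. They are disjoint, since $\Lambda_\kappa>0$. Put $r=\operatorname{dist}(A,B)$ and $p=\min\{|A|,|B|\}/M$.

### B.1 The dual chain

For $\kappa\ge16$, let $\lambda=\kappa p/16$ and $n=\max\{1,\lfloor\sqrt\lambda\rfloor\}$. For scalars $a,b$ and $y=(y_0,\dots,y_n)$, define
$$\Xi(a,b;y)=-(\sqrt n\,y_0-a)^2-(\sqrt n\,y_n+b)^2-\lambda\sum_{k=1}^n(y_k-y_{k-1})^2 .$$
The $n$ terms of the last sum are called *private links*.

For $\kappa<16$, let $n=1$ and $\Xi(a,b)=p(a-b)^2-a^2-b^2$. There is no variable $y$, and the private link is $p(a-b)^2$.

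**Lemma 1.** *There are $\alpha\in(0,1]$ and $\beta\in[p/30,1]$ with $n\beta\ge\psi(\kappa p)/960$ such that*
$$\max_y\big\{\Xi(a,b;y)-\|y\|^2\big\}=\beta(a-b)^2-\alpha(a^2+b^2).$$

*Proof.* For $\kappa<16$, take $\beta=p$ and $\alpha=1$.

For $\kappa\ge16$, let $\mathcal L$ be the Laplacian of the path on $\{0,\dots,n\}$. Put
$$Z=I+\lambda\mathcal L+n(e_0e_0^\top+e_ne_n^\top),\qquad v=Z^{-1}e_0 .$$
By the symmetry of the path, the maximum equals $(nv_0-1)(a^2+b^2)-2nv_nab$. So $\beta=nv_n$ and $\alpha=1-n(v_0-v_n)$.

Sum rows $k,\dots,n$ of $Zv=e_0$, first for $k\ge1$ and then for $k=0$. This gives
$$\lambda(v_{k-1}-v_k)=nv_n+\sum_{j\ge k}v_j,\qquad n(v_0+v_n)+\sum_{j\ge0}v_j=1 .$$
By the first identity, all $v_k$ have the sign of $v_n$. By the second, this sign is positive. Hence $v_0>\dots>v_n>0$ and $1/4\le nv_0<1$, so $\alpha,\beta\in(0,1)$.

The first identity also gives $v_{k-1}\le(1+2n/\lambda)v_k$. Therefore
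$$\beta\ge\tfrac14(1+2n/\lambda)^{-n}\ge\tfrac1{30}\min\{1,\lambda\}\ge p/30 .$$
For the middle inequality, use $n^2\le\lambda$ when $\lambda\ge1$, and $n=1$ otherwise. Finally, $n\ge\frac12\max\{1,\sqrt\lambda\}$, so $n\beta\ge\psi(\lambda)/60\ge\psi(\kappa p)/960$. ∎

### B.2 The primal chain

Let $N=\lfloor\beta K/2048\rfloor$. The hypothesis on $K$ gives $N\ge4$. Define
$$\Upsilon(t)=\tfrac12+(-t)_+^2-t_+^2+2(t-\tfrac12)_+^2-(t-1)_+^2 .$$
Then $\Upsilon\ge0$. Its derivative is $-2|t|$ for $t\le\frac12$, is $-2(1-t)$ on $[\frac12,1]$, and vanishes for $t\ge1$. With $x_0=1$, let
$$U(x_1,\dots,x_N)=\sum_{j=1}^N\Big[\tfrac12(x_j-x_{j-1})^2+\Upsilon(x_j)\Big].$$

**Lemma 2.** *If $x_N\le1/2$, then $\|\nabla U\|\ge1/3$.*

*Proof.* Put $x_{N+1}=x_N$, so that $\partial_jU=2x_j-x_{j-1}-x_{j+1}+\Upsilon'(x_j)$.

If the smallest coordinate $x_j$ is at most $-1/6$, then $\partial_jU\le-2|x_j|\le-1/3$. Otherwise, take the first $j$ with $x_j\le1/2$. Then $2x_j+\Upsilon'(x_j)\le0$, $x_{j-1}>1/2$ and $x_{j+1}>-1/6$. So again $\partial_jU\le-1/3$. ∎

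### B.3 The hard instance

Let $m=d$ be large. Choose independent, uniformly random orthonormal systems in the primal and dual spaces. Write $x_1,\dots,x_N$ and $y_k^{(j)}$, for $j<N$ and $0\le k\le n$, for the coordinates of $\mathbf x$ and $\mathbf y$ along them. Order the coordinates as
$$x_1,\ y^{(1)}_0,\dots,y^{(1)}_n,\ x_2,\ y_0^{(2)},\ \dots,\ x_N .$$
Let $\mathbf c_1,\dots,\mathbf c_{k_{\max}}$ be the corresponding unit vectors in the joint space. In this appendix $\mathbf z=(\mathbf x,\mathbf y)$. When $\kappa<16$, all dual variables are omitted for now. Define
$$\bar f=\sum_{j<N}\Xi(x_j,x_{j+1};y^{(j)})-\|\mathbf y\|^2+2\alpha\|\mathbf x\|^2-\alpha(x_1^2+x_N^2)+\beta(x_1-1)^2+2\beta\sum_{j}\Upsilon(x_j).$$
Let $\mathbf x_\perp$ be the part of $\mathbf x$ orthogonal to the chosen system. By Lemma 1, the primal function of $\bar f$ is
$$\bar\Phi=2\beta\,U(x_1,\dots,x_N)+2\alpha\|\mathbf x_\perp\|^2 .$$

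There are $S=n(N-1)$ private links. In the order of the chain, link $s$ joins positions $k_s$ and $k_s+1$. Give the odd links to every agent of $A$, with weight $M/|A|$. Give the even links to every agent of $B$, with weight $M/|B|$. All other terms go to every agent. This defines local functions $\bar f_i$ whose average is $\bar f$.

Next we create flat regions. Set aside $-\|\mathbf y\|^2$, $2\alpha\|\mathbf x\|^2$, $\beta(x_1-1)^2$ and the constants. Using $s^2=s_+^2+(-s)_+^2$, every remaining term is a multiple of a *hinge* $(\langle\mathbf v,\mathbf z\rangle-b)_+^2$. Here $b\ge0$, and $\mathbf v$ involves one $\mathbf c_k$ or two consecutive ones. For a small $\delta>0$, replace each hinge by
$$(\langle\mathbf v,\mathbf z\rangle-b-\delta\|\mathbf z\|)_+^2 .$$
Denote the resulting functions by $\bar f_i^\delta$, $\bar f^\delta$ and $\bar\Phi^\delta$.

Finally, with $\zeta=32\epsilon/(L\beta)$, let
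$$f_i(\mathbf x,\mathbf y)=L\zeta^2\,\bar f_i^\delta\Big(\frac{\mathbf x}{8\zeta},\frac{\mathbf y}{\sqrt\kappa\,\zeta}\Big).$$
When $\kappa<16$, we add the term $-\frac\mu2\|\mathbf y\|^2$.

**Lemma 3.** *There is a $\delta>0$, independent of $d$ and of the orthonormal systems, such that:*

1. *Assumptions 1 and 2 hold, and $\mathbf y^*(\mathbf 0)=\mathbf 0$;*
2. *$\|\nabla\Phi(\mathbf x)\|\ge2\epsilon$ whenever $|x_N|\le\delta\|\mathbf x\|$.*

*Proof.* In this proof, constants may depend on $N,\kappa,M,\alpha,\beta$, but not on $\delta$, $d$ or the systems.

*Effect on one hinge.* A modified hinge has a Lipschitz gradient that differs from the original gradient by $O(\delta\|\mathbf z\|)$. Almost everywhere its Hessian is either $0$ or $2\mathbf v\mathbf v^\top+O(\delta)$. This is because its positive part is at most $\|\mathbf v\|\|\mathbf z\|$, while the Hessian of $\|\mathbf z\|$ has norm at most $1/\|\mathbf z\|$. Of the two hinges that come from one square, at most one is active.

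*Smoothness.* We bound the absolute value of the Hessian form of $\bar f_i^\delta$ in a direction $(\mathbf x',\mathbf y')$. The private links of one agent involve disjoint pairs of coordinates and have weight at most $1/p$.

The coefficient of $\|\mathbf x'\|^2$ is at most $8+4+2+2+20+O(\delta)=36+O(\delta)$. The five terms come from $\Xi$, $2\alpha\|\mathbf x\|^2$, the two end corrections, $\beta(x_1-1)^2$, and $\Upsilon$.

For $\kappa\ge16$, the coefficient of $\|\mathbf y'\|^2$ is at most
$$2+4n+4\lambda/p+O(\delta)\le2+\sqrt\kappa+\kappa/4+O(\delta)\le5\kappa/8+O(\delta).$$
So $f_i$ is $L$-smooth for small $\delta$.

*Concavity.* Every hinge whose vector $\mathbf v$ has a dual component has a negative coefficient. So the dual Hessian of $\bar f_i^\delta$ is at most $-(2-O(\delta))I\preceq-I$. Thus $f_i$ is $\mu$-strongly concave. The dual gradient vanishes at the origin, so $\mathbf y^*(\mathbf 0)=\mathbf 0$.

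*Primal function.* By strong concavity, the maximizer of $\bar f(\mathbf x,\cdot)$ has norm $O(\|\mathbf x\|)$, and the modification moves it by $O(\delta\|\mathbf x\|)$. Hence
$$\|\nabla\bar\Phi^\delta-\nabla\bar\Phi\|=O(\delta\|\mathbf x\|),\qquad|\bar\Phi^\delta-\bar\Phi|=O(\delta\|\mathbf x\|^2).$$
The quadratic part of $U$ is positive definite, $\Upsilon\ge0$, and $t\Upsilon'(t)\ge-1/2$. So both $\bar\Phi(\mathbf x)$ and $\langle\nabla\bar\Phi(\mathbf x),\mathbf x\rangle$ are at least $c_1\|\mathbf x\|^2-c_2$, for some constants $c_1,c_2>0$. Also $\bar\Phi\ge0$.

It follows that, for small $\delta$, we have $\bar\Phi^\delta\ge-\beta$ everywhere. Moreover, $\|\nabla\bar\Phi^\delta\|\ge\beta$ outside a ball whose radius $R$ does not depend on $\delta$. Since $\bar\Phi^\delta(\mathbf 0)=\beta(N+1)$,
$$\Phi(\mathbf 0)-\inf\Phi\le2L\zeta^2\beta N\le\Delta .$$

Now suppose $\|\mathbf x\|\le R$ and $|x_N|\le\delta\|\mathbf x\|$. For small $\delta$, Lemma 2 gives $\|\nabla\bar\Phi^\delta\|\ge2\beta/3-O(\delta R)\ge\beta/2$. Rescaling multiplies this bound by $L\zeta/8$, which gives $2\epsilon$. ∎

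### B.4 Proof of Theorem 1

Use the exact oracle, which satisfies Assumption 3. Suppose $T<r\lfloor S/2\rfloor$. Write a time $t\le T$ as $t=sr+t'$ with $0\le t'<r$, and define
$$\pi(i,t)=\begin{cases}k_{2s+2}&\text{if }\operatorname{dist}(A,i)\le t',\\ k_{2s+1}&\text{otherwise.}\end{cases}$$
This function has two properties.

- **(a)** If $j=i$ or $(j,i)\in\mathcal E$, then $\pi(j,t)\le\pi(i,t+1)$.
- **(b)** Agent $i$ does not hold the link that starts at position $\pi(i,t)$. Indeed, agents of $A$ are always in the first case, and agents of $B$ are always in the second.

By (b), each hinge of agent $i$ involves either only indices at most $\pi(i,t)$, or only larger indices. Call a hinge of the second kind *hidden* at $(i,t)$.

Consider an auxiliary run in which the oracle omits the hidden hinges. We stop any agent's queries after its $Q$-th call. By (a) and induction, all queries and answers of agent $i$ up to time $t$ are functions of the seed and of $\mathbf c_1,\dots,\mathbf c_{\pi(i,t)}$.

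Given these, each later $\mathbf c_k$ is uniform on the unit sphere of a subspace of dimension at least $d-k_{\max}$. Put $\delta'=\delta/(\sqrt n+1)$. For a query $\mathbf z$ made at $(i,t)$, written in the variables of $\bar f_i^\delta$, Markov's inequality gives
$$\Pr\big[\,|\langle\mathbf c_k,\mathbf z\rangle|>\delta'\|\mathbf z\|\,\big]\le\frac1{\delta'^2(d-k_{\max})}\qquad\text{for all }k>\pi(i,t).$$
The same bound holds for the average output and $k=k_{\max}$, because $\pi<k_{\max}$ everywhere.

There are at most $M(T+1)Qk_{\max}+1$ such events. For large $d$, with probability at least $3/4$ none of them occurs. In that case every hidden hinge has $|\langle\mathbf v,\mathbf z\rangle|\le\delta\|\mathbf z\|$ at the query, so its value and gradient vanish. By induction on the queries, the true run then coincides with the auxiliary run.

By Lemma 3, $\|\nabla\Phi\|\ge2\epsilon$ at the average output with probability at least $3/4$. So for some fixed choice of the orthonormal systems, its expectation over the seed exceeds $\epsilon$.

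Finally, $N\ge4$ and Lemma 1 give
$$r\lfloor S/2\rfloor\ge rn(N-1)/3=\Omega(rn\beta K)=\Omega(\Lambda_\kappa K).\qquad∎$$

## Appendix C. Convergence Analysis

We take $L=1$. In Appendices C and D, $|\cdot|$ denotes the Euclidean norm. For a random sequence $\mathbf s=(\mathbf s^t)$, we write
$$\|\mathbf s\|^2=\sum_{t=1}^T\mathbf E|\mathbf s^t|^2,\qquad(\partial\mathbf s)^t=\mathbf s^t-\mathbf s^{t-1},$$
and use the corresponding inner product. All such norms below are finite, because the algorithm takes finitely many steps and the oracles have finite second moments that grow at most quadratically.

By Assumption 3, $\tilde F_i(\mathbf z;\xi)$ has variance at most $\kappa\sigma^2$. The difference $\tilde F_i(\mathbf z;\xi)-\tilde F_i(\mathbf z';\xi)$ has variance at most $\kappa^2|\mathbf z-\mathbf z'|^2$.

### C.1 The scaled operators

**Lemma 4.** *Each $F_i$, and also $F$, satisfies*
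$$\langle F_i(\mathbf z)-F_i(\mathbf z'),\mathbf z-\mathbf z'\rangle\ge\max\big\{|\mathbf z-\mathbf z'|^2,\ |F_i(\mathbf z)-F_i(\mathbf z')|^2/\ell\big\}.$$

*Proof.* By mollification we may assume $f_i\in C^2$. Let $\begin{pmatrix}P&B\\B^\top&-C\end{pmatrix}$ be the average Hessian of $f_i$ along the segment between the two points. Its blocks have norm at most $1$, and $C\succeq I/\kappa$.

Write $\mathbf z-\mathbf z'=(a,b/\sqrt\kappa)$. Then
$$F_i(\mathbf z)-F_i(\mathbf z')=\big((P+2I)a+Bb,\ \sqrt\kappa(Cb-B^\top a)\big).$$
The inner product equals $I_1+I_2$, where
$$I_1=a^\top(P+2I)a\ge|a|^2,\qquad I_2=b^\top Cb\ge|b|^2/\kappa .$$
The squared norm of the difference is at most $2(3I_1+\kappa I_2)+2\kappa(I_2+I_1)\le8\kappa(I_1+I_2)$. ∎

It follows that $F_i$ is $\ell$-Lipschitz, and that $I-F/\ell$ multiplies squared distances by at most $1-1/\ell$. By Cauchy–Schwarz, the inequality of Lemma 4 also holds for $F_i+\gamma_iI$ with $3\ell$ in place of $\ell$. The same two consequences hold for that operator.

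Let $\mathbf z_*(\mathbf w)$ be the unique solution of $F(\mathbf z)=(2\mathbf w,\mathbf 0)$. This map is $2$-Lipschitz. The primal part $\mathbf x_*$ minimizes the strongly convex function $\Phi+|\cdot-\mathbf w|^2$. The unscaled dual part is $\mathbf y^*(\mathbf x_*)$, and
$$\nabla\Phi(\mathbf x_*)=2(\mathbf w-\mathbf x_*).\tag{3}$$

Put $\mathbf z_*^t=\mathbf z_*(\mathbf w^t)$ and $\omega=\|\partial\mathbf w\|$. Lemma 4 gives
$$\|\partial\mathbf z_*\|\le2\omega,\qquad\frac1M\sum_i\|\partial F_i(\mathbf z_*)\|^2\le\ell\,\langle\partial F(\mathbf z_*),\partial\mathbf z_*\rangle\le4\ell\omega^2.\tag{4}$$

Since $\chi(s/64)\le\chi(s)/64$, the choice of $H$ gives $\frac\ell M\sum_i\chi(\tau_i/H)\le\frac18$. Hence
$$\frac\ell M\sum_{\rm far}1\le\frac18,\qquad\frac\ell M\sum_{\rm far}\tau_i\le\frac H8,\qquad\frac1M\sum_{\rm near}\gamma_i\tau_i\le\frac H4 .\tag{5}$$
The last bound uses $\frac\ell M\sum_{\rm near}\tau_i^2\le H^2/8$ and its consequence $\frac1M\sum_{\rm near}\tau_i\le H/8$.

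At least $63/64$ of the agents are near. Every near agent has $\tau_i/\gamma_i\le H/\ell$ and $1\le\gamma_i\le2\ell$.

### C.2 Fundamental Inequality

For $t$ in block $k$, put $\mathbf a^t=\mathbf a_k$ and define the two errors
$$\mathbf n_i^t=\mathbf v_{i,k}-F_i(\mathbf a_k),\qquad\mathbf e_i^t=\mathbf g_i^t-F_i(\mathbf u_i^t)-\mathbf n_i^t .$$
For $t\le0$, set $\mathbf n_i^t=\mathbf n_i^1$. Write
$$\bar{\mathbf n}=\frac1M\sum_i\mathbf n_i,\qquad\|\mathbf e\|^2=\sum_i\|\mathbf e_i\|^2,\qquad\|\partial\mathbf n\|^2=\sum_i\|\partial\mathbf n_i\|^2 .$$
Define the deviations
$$\hat{\mathbf z}^t=\mathbf z^t-\mathbf z_*^t,\qquad\hat{\mathbf u}_i^t=\mathbf u_i^t-\mathbf z_*^t,\qquad\hat{\mathbf g}_i^t=\mathbf g_i^t-\mathbf n_i^t-F_i(\mathbf z_*^t).$$
Let $\iota^2=\mathbf E|\hat{\mathbf z}^0|^2$ and
$$\mathcal R^2=\|\hat{\mathbf z}\|^2+\frac1M\sum_{\rm near}\Big(\frac{\|\hat{\mathbf g}_i\|^2}\ell+\gamma_i\|\hat{\mathbf u}_i-\hat{\mathbf z}\|^2\Big).$$

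**Lemma 5.** *There is a $\mathsf P_0$, polynomially bounded in $\kappa M$ and independent of $h,b,J$, such that*
$$\mathcal R\le240H\omega+32\|\bar{\mathbf n}\|+\mathsf P_0\big(\iota+\|\mathbf e\|+\|\partial\mathbf n\|\big).$$

*Proof.* For a near agent, put
$$\mathbf r_i=\hat{\mathbf g}_i+\gamma_i\hat{\mathbf u}_i,\qquad\mathbf s_i=\hat{\mathbf g}_i+\gamma_i\hat{\mathbf z},\qquad\mathbf m_i=F_i(\mathbf z_*)+\gamma_i\mathbf z_*+\mathbf n_i .$$
We bound the following quantity from both sides:
$$X=\frac1M\sum_{\rm near}\frac{\|\mathbf r_i\|^2-\|\mathbf s_i\|^2}{\gamma_i}.$$

*Upper bound.* The update of a near agent says that
$$\mathbf s_i^{t-\tau_i}=\mathbf r_i^t+(\mathbf m_i^t-\mathbf m_i^{t-\tau_i}).$$
For $t\le0$, both $\mathbf m_i^t$ and $\mathbf s_i^t$ are constant, and $|\mathbf s_i^0|\le3\ell|\hat{\mathbf z}^0|$. Square the identity, drop the square of the last term, and sum over $t$. This gives
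$$\|\mathbf r_i\|^2-\|\mathbf s_i\|^2\le2\tau_i\|\mathbf r_i\|\,\|\partial\mathbf m_i\|+\mathsf P\iota^2 .$$
Split $\mathbf r_i=\hat{\mathbf g}_i+\gamma_i(\hat{\mathbf u}_i-\hat{\mathbf z})+\gamma_i\hat{\mathbf z}$, and split $\partial\mathbf m_i$ into its three terms. Using (4), (5), $\tau_i\le H$ and $\tau_i/\gamma_i\le H/\ell$, we get
$$\frac1M\sum_{\rm near}\frac{\tau_i}{\gamma_i}\|\mathbf r_i\|^2\le3H\mathcal R^2,\qquad\frac1M\sum_{\rm near}\frac{\tau_i}{\gamma_i}\|\partial\mathbf m_i\|^2\le15H\omega^2+\mathsf P\|\partial\mathbf n\|^2 .$$
By Cauchy–Schwarz,
$$X\le\mathcal R\big(14H\omega+\mathsf P\|\partial\mathbf n\|\big)+\mathsf P\iota^2.\tag{6}$$

*Lower bound.* Expanding the squares gives
$$\frac{\|\mathbf r_i\|^2-\|\mathbf s_i\|^2}{\gamma_i}=2\langle\hat{\mathbf g}_i,\hat{\mathbf u}_i\rangle+\gamma_i\|\hat{\mathbf u}_i-\hat{\mathbf z}\|^2-2\langle\hat{\mathbf g}_i+\gamma_i(\hat{\mathbf z}-\hat{\mathbf u}_i),\hat{\mathbf z}\rangle .$$
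The root's equation is $\frac1M\sum_i[\hat{\mathbf g}_i+\gamma_i(\hat{\mathbf z}-\hat{\mathbf u}_i)]=-\bar{\mathbf n}$. Therefore
$$X=\frac1M\sum_{\rm near}\Big[2\langle\hat{\mathbf g}_i,\hat{\mathbf u}_i\rangle+\gamma_i\|\hat{\mathbf u}_i-\hat{\mathbf z}\|^2\Big]+2\Big\langle\bar{\mathbf n}+\frac1M\sum_{\rm far}\hat{\mathbf g}_i,\ \hat{\mathbf z}\Big\rangle .$$

We have $\hat{\mathbf g}_i=F_i(\mathbf u_i)-F_i(\mathbf z_*)+\mathbf e_i$. For a near agent, Lemma 4 gives
$$2\langle\hat{\mathbf g}_i,\hat{\mathbf u}_i\rangle\ge\|\hat{\mathbf u}_i\|^2+\|\hat{\mathbf g}_i\|^2/\ell-\mathsf P\mathcal R\|\mathbf e\| .$$
Moreover, $\|\hat{\mathbf u}_i\|^2+\frac{\gamma_i}2\|\hat{\mathbf u}_i-\hat{\mathbf z}\|^2\ge\frac13\|\hat{\mathbf z}\|^2$.

For a far agent, $\hat{\mathbf u}_i^t=\hat{\mathbf z}^{t-\tau_i}+\mathbf z_*^{t-\tau_i}-\mathbf z_*^t$. So
$$\|\hat{\mathbf u}_i\|\le\|\hat{\mathbf z}\|+2\tau_i\omega+\sqrt{\tau_i}\,\iota.\tag{7}$$
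Together with (5), this gives
$$\Big\|\frac1M\sum_{\rm far}\hat{\mathbf g}_i\Big\|\le\frac18\|\hat{\mathbf z}\|+\frac H4\omega+\mathsf P(\iota+\|\mathbf e\|).$$

The net coefficient of $\|\hat{\mathbf z}\|^2$ is at least $\frac{63}{64}\cdot\frac13-\frac14>\frac1{16}$. Thus
$$X\ge\frac{\mathcal R^2}{16}-\mathcal R\Big(\frac H2\omega+2\|\bar{\mathbf n}\|+\mathsf P(\iota+\|\mathbf e\|)\Big).$$
Combine this with (6), and use that $x^2\le ax+b^2$ implies $x\le a+b$ for $a,b\ge0$. ∎

### C.3 Bound of the Stochastic Estimates

Let $\mathcal A=\sum_{k\ge1}\mathbf E|\mathbf a_k-\mathbf a_{k-1}|^2$, summed over the blocks that are used. Put
$$\mathcal N^2=\frac{\kappa\sigma^2T}{MS_1}+\frac{\kappa^2hq}{MS_2}\mathcal A .$$

**Lemma 6.** *The following bounds hold:*
$$\|\bar{\mathbf n}\|\le\mathcal N,\qquad\|\partial\mathbf n\|^2\le\frac{2M^2}h\mathcal N^2,\qquad\mathcal A\le8\big(h\omega^2+\mathcal R^2+\iota^2\big).$$

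*Proof.* The anchor $\mathbf a_k$ is determined before the samples of block $k$ are drawn. Given the past, the new errors of different agents are independent and centered. Their variance is at most $\kappa\sigma^2/S_1$ at a restart, and at most $\kappa^2|\mathbf a_k-\mathbf a_{k-1}|^2/S_2$ otherwise. Each anchor increment affects at most $hq$ iterations. This proves the first bound.

There are at most $T/(hq)$ restarts after block $0$. At a restart, the second moment of the jump in $\mathbf n_i$ is the sum of those of the old and new errors. Hence
$$\|\partial\mathbf n_i\|^2\le\frac{2\kappa^2\mathcal A}{S_2}+\frac{2T\kappa\sigma^2}{hqS_1}=\frac{2M}{hq}\mathcal N^2 ,$$
which gives the second bound.

For the third, write each anchor as $\mathbf z_*+\hat{\mathbf z}$. By Cauchy–Schwarz and (4), the squared increments of $\mathbf z_*$ over blocks sum to at most $4h\omega^2$. Those of $\hat{\mathbf z}$ sum to at most $4(\mathcal R^2+\iota^2)$. ∎

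**Lemma 7.** *For every $\nu\in(0,1)$, there are $b$ and $J$, polynomially bounded in $\kappa Mh/\nu$, such that $\|\mathbf e\|\le\nu(\mathcal R+\omega+\iota)$.*

*Proof.* Given the past, $G_i(\mathbf u)$ has mean $F_i(\mathbf u)+\mathbf n_i^t$ and variance at most $\kappa^2|\mathbf u-\mathbf a^t|^2/b$. So for a far agent, $\|\mathbf e_i\|\le\kappa b^{-1/2}\|\mathbf u_i-\mathbf a\|$.

For a near agent, let $\mathbf u^\circ$ solve $F_i(\mathbf u)+\mathbf n_i^t+\gamma_i\mathbf u=\mathbf p$. Then $|\mathbf e_i^t|\le3\ell|\mathbf u_i^t-\mathbf u^\circ|$. Put $\eta=1/(3\ell)$. By the consequences of Lemma 4, one inner step satisfies
$$\mathbf E|\mathbf u^+-\mathbf u^\circ|^2\le(1-\eta)|\mathbf u-\mathbf u^\circ|^2+\frac{2\eta^2\kappa^2}b\big(|\mathbf u-\mathbf u^\circ|^2+|\mathbf u^\circ-\mathbf a^t|^2\big).$$
For $b\ge\kappa$, iterating this inequality gives
$$\|\mathbf u_i-\mathbf u^\circ\|\le\nu'\|\mathbf u^\circ-\mathbf a\|,\qquad\nu'^2=e^{-\eta J/2}+\kappa/b .$$
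If $\nu'\le1/2$, the triangle inequality gives $\|\mathbf e_i\|\le6\ell\nu'\|\mathbf u_i-\mathbf a\|$.

It remains to bound $\|\mathbf u_i-\mathbf a\|$. By the definition of $\mathcal R$ and by (7), every agent has $\|\hat{\mathbf u}_i\|\le\mathsf P(\mathcal R+\omega+\iota)$. An anchor is at most $2h$ iterations old, so
$$\|\mathbf z_*-\mathbf a\|\le4h\omega+\sqrt{2h}\,(\mathcal R+\iota).$$
Hence $\|\mathbf u_i-\mathbf a\|\le\mathsf Ph(\mathcal R+\omega+\iota)$. Taking $b$ and $J$ large enough proves the claim. ∎

## Appendix D. Parameter Conditions and Complexity Analysis

**Parameter Condition.** Take
$$\theta=\frac1{1000H},\qquad T=\Big\lceil\frac{64\Delta}{\theta\epsilon^2}\Big\rceil,\qquad h=\big\lceil\max\{MH^2,\,2M^2\mathsf P_0^2\}\big\rceil .$$
With $\varrho=\kappa^2h^2/(MH^2)\ge1$, take
$$S_1=1+\Big\lceil\frac{10^8\kappa\sigma^2}{M\epsilon^2}\Big\rceil,\qquad q=\big\lceil\sqrt{S_1/\varrho}\,\big\rceil,\qquad S_2=\lceil10^8\varrho q\rceil .$$
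Choose $b$ and $J$ from Lemma 7 with $\nu=1/(100(\mathsf P_0+1))$.

Run the first SYNC long enough that $(\mathsf P_0+1)\iota\le\epsilon/100$. Run the last one long enough that the expected squared distance to its target is at most $\epsilon^2/(16\kappa^2)$. The required numbers of steps are bounded below.

**Proof of Theorem 2.**

*Tracking.* Lemma 6 and $h\ge H^2$ give
$$\mathcal N^2\le10^{-8}\big[T\epsilon^2+8(H^2\omega^2+\mathcal R^2+\iota^2)\big].$$
Hence $33\mathcal N\le\frac1{100}(\sqrt T\epsilon+H\omega+\mathcal R+\iota)$. The choice of $h$ gives $\mathsf P_0\|\partial\mathbf n\|\le\mathcal N$. Substituting these bounds and Lemma 7 into Lemma 5 yields
$$\mathcal R\le250H\omega+\sqrt T\epsilon/40 .$$
Let $\mathcal S=\|\mathbf x_*-\mathbf w\|$. The update of $\mathbf w$ gives $\omega\le\theta(\mathcal R+\mathcal S)$. Therefore
$$\mathcal R\le\mathcal S/3+\sqrt T\epsilon/30.\tag{8}$$

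*Descent.* Let $\varphi(\mathbf w)=\min_{\mathbf x}\{\Phi(\mathbf x)+|\mathbf x-\mathbf w|^2\}$. Use $\mathbf x_*^t$ as a candidate at $\mathbf w^{t+1}$. By convexity of the squared norm,
$$\varphi(\mathbf w^{t+1})-\varphi(\mathbf w^t)\le|\mathbf x_*^t-\mathbf w^{t+1}|^2-|\mathbf x_*^t-\mathbf w^t|^2\le\theta\big(|\mathbf x_*^t-\mathbf x^t|^2-|\mathbf x_*^t-\mathbf w^t|^2\big).$$
Summing over $t$ gives $\mathcal S^2\le\Delta/\theta+\mathcal R^2$, so $\mathcal S\le\sqrt T\epsilon/8+\mathcal R$. With (8), we obtain $\mathcal S\le\sqrt T\epsilon/4$ and $\mathcal R\le\sqrt T\epsilon$.

For the uniformly random index $t$, equation (3) now gives
$$\mathbf E|\nabla\Phi(\mathbf x_*^t)|\le\epsilon/2,\qquad\mathbf E|\mathbf z^t-\mathbf z_*^t|^2\le\epsilon^2 .$$
After the last SYNC, the output is within root-mean-square distance $\epsilon/(4\kappa)$ of $\mathbf z_*^t$. Since $\nabla\Phi$ is $2\kappa$-Lipschitz, $\mathbf E|\nabla\Phi(\mathbf x)|\le\epsilon$. Since $|\mathbf y-\mathbf y^*(\mathbf x)|\le(\sqrt\kappa+\kappa)|\mathbf z-\mathbf z_*^t|$, the dual bound follows too.

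*Rounds.* By Lemma 4, $j$ steps of SYNC with batch size $S$ turn an expected squared error $E_0$ into at most $e^{-j/\ell}E_0+\sigma^2/S$. For the last call, $E_0\le\epsilon^2$.

For the first call, let $(\mathbf x_*,\mathbf y_*)$ be the unscaled target for $\mathbf w=\mathbf 0$. Then $|\mathbf x_*|^2\le\Phi(\mathbf 0)-\Phi(\mathbf x_*)\le\Delta$. Since $\mathbf x_*$ minimizes $f(\cdot,\mathbf y_*)+|\cdot|^2$,
$$\inf\Phi\le f(\mathbf 0,\mathbf y_*)\le\Phi(\mathbf 0)-\tfrac\mu2|\mathbf y_*-\mathbf y^*(\mathbf 0)|^2 .$$
With Assumption 2, this gives $E_0\le7\Delta$.

So both calls need $O(\kappa\log(\kappa MK))$ steps, with batch size $\mathsf P(1+\sigma^2/\epsilon^2)$. Step 3 takes $T+O(D)=O(\Gamma_\kappa K+D)$ rounds. This proves the round bound.

*Oracle calls.* Evaluating $G_i$ costs at most $2bJT\le\mathsf PK$ calls per agent. The two SYNC calls cost $\mathsf P(1+\sigma^2/\epsilon^2)\log2K$. The anchors cost
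$$O\Big(\big(\tfrac Th+1\big)\big(S_2+\tfrac{S_1}q\big)+S_1\Big)=O\Big(\tfrac Th\sqrt{\varrho S_1}\Big)+\mathsf P\Big(K+\frac{\sigma^2}{\epsilon^2}\Big).$$
Finally,
$$\tfrac Th\sqrt{\varrho S_1}=\tfrac TH\,\kappa\sqrt{S_1/M}=O\Big(\frac{\kappa^{3/2}\sigma K}{M\epsilon}+\kappa K\Big).$$
Undoing the normalization $L=1$ completes the proof. ∎

## Appendix E. Comparison of the Network Parameters

**Proof of Theorem 3.** Write $\Lambda=\Lambda_\kappa$ and $r=8\Lambda/\sqrt\kappa$. Since $\psi(\kappa/8)\ge\sqrt\kappa/8$, any two sets of at least $M/8$ agents are at distance at most $r$. In particular $r\ge1$. Put $R=r(\lfloor\log_2M\rfloor+1)$, and let $\mathcal B(v,s)=\{i:\operatorname{dist}(v,i)\le s\}$.

*Finding a root.* We claim that fewer than $M/4$ agents $v$ have $|\mathcal B(v,R)|<M/2$. Suppose otherwise. We use region growing (see Leighton and Rao 1999), starting from $A=C=\emptyset$.

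While $|C|<M/4$, pick such an agent $v\notin C$, and let $n_k=|\mathcal B(v,kr)\setminus C|$. Since $n_0=1$, some $k\le\log_2M$ has $n_{k+1}\le2n_k$. Add $\mathcal B(v,kr)\setminus C$ to $A$, and add $\mathcal B(v,(k+1)r)$ to $C$.

Throughout, $|C|\le2|A|$, and $C$ contains every agent within distance $r$ of $A$. Each step adds fewer than $M/2$ agents to $C$. At the end, $|A|\ge M/8$ and $|\mathcal V\setminus C|>M/4$, and these two sets are at distance more than $r$. This is a contradiction.

The same claim holds with all edges reversed. So some agent $o$ has both an out-ball and an in-ball of radius $R$ containing at least $M/2$ agents. Take $o$ as the root.

*Bounding the remote agents.* Sort the numbers $(\operatorname{dist}(o,i)-R)_+$ as $a_1\ge a_2\ge\cdots$. If $a_k>0$, then $k\le M/2$, and the $k$ farthest agents are at distance at least $a_k$ from $\mathcal B(o,R)$. Hence
$$a_k\le\frac{\Lambda}{\psi(\kappa k/M)}.$$
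The same bound holds for the distances to $o$.

We now use three facts:
- $\chi(1/\psi(s))=1/s$ for $s>0$;
- $\chi(us)\le u\chi(s)$ for $0\le u\le1$;
- $\chi(s_1+s_2+s_3)\le9\sum_j\chi(s_j)$.

Each $\tau_i$ is at most $2R$ plus the two excess distances of agent $i$. So for $\Gamma\ge\Lambda$,
$$\frac\kappa M\sum_i\chi(\tau_i/\Gamma)\le9\Big(\frac{4\kappa R^2}{\Gamma^2}+\frac{2\Lambda}\Gamma\sum_{k=1}^M\frac1k\Big).$$
Since $\sqrt\kappa R\le16\Lambda\log_2M$, the right side is at most $1$ for some $\Gamma=O(\Lambda\log M)$. This proves $\Gamma_\kappa=O(\Lambda_\kappa\log M)$.

Finally, we have $D\le M$ and $\Gamma_\kappa\ge\sqrt\kappa$. Under the stated condition on $K$, it follows that $\kappa D\log(\kappa MK)=O(\Gamma_\kappa K)$. Theorems 1 and 2 then give (2). ∎
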